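\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\unit}{{\bf u}}
\newcommand{\bH}{{\bf H}}
\newcommand{\agg}{\textsc{Agg}}
\newcommand{\geomed}{\textsc{GeoMed}}
\newcommand{\clipmean}{\textsc{ClipMean}_\Delta}
\newcommand{\filter}{\textsc{Filter}}
\DeclareMathOperator{\sign}{sign}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The poison of symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The clipped mean and the geometric median are known to stop protecting a linear model once its dimension exceeds about $H^2/P^2$, where $H$ and $P$ count the honest and the poisoned inputs. We prove that deep ReLU networks have no such threshold. For every scalar-output network with at least three hidden layers, every honest dataset and every initialization, \emph{one} poisoned gradient per step steers clipped gradient descent to any target function that leaves a few neurons unused, and holds it there. For regression with noisy labels, the same is true against the geometric median and against spectral filtering, with a number of poisoners that grows only logarithmically with $H$. For a fixed network and target, the attack needs a learning rate inverse polynomial in $H/P$, and polynomially many steps. It moves along rescaling symmetries, where honest gradients offer no resistance, until a single parameter carries almost the whole norm of every honest gradient. We also show that two fixed poisoned \emph{data points} make any such target stationary for the geometric median.
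\end{abstract}

\section{Introduction}

When gradients are averaged, a single participant can dictate the outcome of training~\cite{BMGS17}. Robust aggregation rules were designed to prevent this. The clipped mean, the geometric median~\cite{PKH22} and spectral filters~\cite{DKK17,SCV18,DKK19,ZWP22} all limit what a minority can do to one step. Whether they limit what it can do to the \emph{trained model} is a different question.

Hoang~\cite{Hoa24} gave a negative answer in high dimension. Consider linear or logistic regression with isotropic features, $D$ parameters, $H$ honest data and $P$ poisons. Essentially, if $D\geq169H^2/P^2$, then the poisoners can make any model stationary for the clipped mean or the geometric median. He calls this \emph{arbitrary model manipulation}, and recommends keeping models small. The main problem that he leaves open is that of neural networks. Their gradients have no reason to be isotropic, and he expects manipulation to require even more parameters.

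We show that, against poisoned gradients, keeping a network small does not help. The geometry of the gradients of a linear model is fixed by the data. In a network it depends on the weights, and the poisoners influence the weights. However small this influence is at first, they can spend it on acquiring more.

\paragraph{Contributions.}
First, we prove arbitrary model manipulation for deep ReLU networks, with no isotropy and no relation between $D$ and $H^2/P^2$ (Theorem~\ref{th:main}). The conclusion concerns the training trajectory: from any initialization, gradient descent reaches the target and stays there. One poisoner suffices against the clipped mean. With noisy labels, a vanishing fraction suffices against the geometric median, and also against spectral filtering, whose one-step guarantee is free of the dimension.

Second, we isolate the property of a defense that the attack exploits. Any defense with this property leaves the honest data in control of at most \emph{one number}, an additive constant in the predictions (Theorem~\ref{th:porous}). This covers clipped training on arbitrary minibatches, against a poisoner who sees nothing but the weights.

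Third, we return to the exact threat model of~\cite{Hoa24}, with fixed poisoned data and stationarity as the goal. For least squares with the geometric median, $P=2$ is enough (Theorem~\ref{th:static}).

\paragraph{Literature review.}
Several attacks hide a small bias inside the spread of the honest gradients and repeat it at every step~\cite{MGR18,BBG19,XKG19,KHJ21}. Others stall training near a saddle point~\cite{YCRB19}. The corresponding upper and lower bounds express the final error through a given bound on this spread~\cite{EFG21,KHJ22,GDH26}. We borrow the one-step mechanism of these attacks, and show that the attacker can also choose the spread. Clipping is separately known to bias training without any attacker~\cite{CWH20}.

For data poisoning, \cite{LKY23} characterizes the parameters that can be made stationary for an undefended loss, and \cite{FGHV22} relates data poisoning to gradient attacks in convex settings. Recent high-dimensional analyses address backdoors under specific data models~\cite{FYKS26,SS26}. We know of no earlier proof that a vanishing fraction of poisoners can drive a defended network to an arbitrary function.

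Our proof uses two known facts about ReLU networks. Rescaling a neuron preserves the function but distorts its derivatives~\cite{NSS15,DPBB17}, and gradient flow conserves the imbalance between the incoming and outgoing weights of a neuron~\cite{DHL18,KSG21}. Weights that magnify or suppress gradients also appear in privacy attacks~\cite{WGF22,PFA22}, including attacks on clipped training~\cite{FT24}. There the attacker supplies the weights. Our poisoners have to reach them through the defense, against the honest majority.

\paragraph{Structure.}
Section~\ref{sec:setting} describes the networks, the poisoners and the defenses. Section~\ref{sec:main} states and explains the main theorem. Section~\ref{sec:weaker} treats weaker poisoners, Section~\ref{sec:discussion} comments on other settings, and Section~\ref{sec:conclusion} lists open problems. Complete proofs are in the appendix.

\section{Setting}
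\label{sec:setting}

A network with $L$ hidden layers maps $\xi^0\triangleq x\in\R^d$ to
\begin{equation}
\xi^l\triangleq(W^l\xi^{l-1}+b^l)_+\quad(1\leq l\leq L),\qquad f_\theta(x)\triangleq a^T\xi^L+c\in\R.
\end{equation}
All weights and biases are trained, and together they form $\theta\in\R^D$. A neuron is \emph{unused} if its bias and all its incoming and outgoing weights are zero. We write $J(\theta,x)$ for the gradient of $f_\theta(x)$ in $\theta$, computed by backpropagation with the convention that the ReLU has derivative $0$ at $0$. Its coordinate along $c$ is $1$, so $\norm J\geq1$. Norms are Euclidean, and $\unit(z)\triangleq z/\norm z$ with $\unit(0)\triangleq0$.

The honest set $\bH=\{(x_h,y_h)\}_{h\in[H]}$ is \emph{$B$-bounded}: $\norm{x_h}\leq B$ and $|y_h|\leq B$, where $B\geq1$. Write $f_h\triangleq f_\theta(x_h)$ and $J_h\triangleq J(\theta,x_h)$. The gradient of the loss on example $h$ is $g_h=r_hJ_h$, where the residual $r_h$ depends on the task.

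\paragraph{Regression.} For the square loss, $r_h=f_h-y_h$.

\paragraph{Classification.} For the logistic loss, $y_h\in\{0,1\}$ and $r_h=(1+e^{-f_h})^{-1}-y_h$.

\subsection{Poisoning attacks}

At each step, $P$ poisoners submit vectors $g_{H+1},\ldots,g_N$, where $N=H+P$ and $1\leq P\leq H$. The model is then updated by
\begin{equation}
\label{eq:gd}
\theta_{t+1}=\theta_t-\eta\,\agg(g_1,\ldots,g_N).
\end{equation}
Except in Section~\ref{sec:weaker}, the poisoners know $\theta_t$ and $\bH$, and may submit any vectors. This is the usual Byzantine model~\cite{BMGS17}. The experiments of~\cite{Hoa24} also use gradient attacks.

\subsection{Securing learning with robust aggregation}

We study the two rules of~\cite{Hoa24}, and a third with stronger guarantees in high dimension.

\begin{definition}
For $\Delta>0$, $\clipmean$ returns $\frac1N\sum_n\min\{1,\Delta/\norm{g_n}\}\,g_n$. The rule $\geomed$ returns a minimizer of $z\mapsto\sum_n\norm{g_n-z}$.
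\end{definition}

\begin{definition}
Let $\sigma^2$ be the largest eigenvalue of the empirical covariance of the honest gradients. We denote by $\filter$ any rule that returns the mean of its $N$ inputs whenever their empirical covariance has no eigenvalue above $4\sigma^2$.
\end{definition}

This is the stopping test of spectral filters~\cite{DKK17,SCV18} that are supplied with a valid variance bound. Our poisoners always pass it, so the rest of the filter is irrelevant.

If the network fits a majority of the $N$ inputs exactly, then $\geomed$ returns zero and nobody can move the model. For the last two rules, we therefore need the honest data to disagree a little.

\begin{definition}
\label{def:noisy}
For $\kappa\in(0,1]$, the set $\bH$ is \emph{$\kappa$-noisy} if, for all $\theta,z\in\R^D$, at most $P/4$ honest examples satisfy $\norm{g_h-z}\leq\kappa\norm{J_h}$.
\end{definition}

\begin{proposition}
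\label{prop:noise}
Consider the square loss and any fixed inputs. Let the labels be independent, with values in $[-B,B]$ and densities bounded by $\varrho\geq1$. There is a universal $C_0$ such that, if $P\geq C_0LD\ln(HD\varrho B)$, then $\bH$ is $\frac{P}{200\varrho H}$-noisy with probability at least $1-2^{-P/4}$.
\end{proposition}

\section{Main result}
\label{sec:main}

\begin{theorem}[Arbitrary model manipulation in deep networks]
\label{th:main}
Fix an architecture with $L\geq3$, an initialization $\theta_0$, a bound $B$ and a precision $\varepsilon\in(0,1]$. Fix any function $f^*$ that the network can compute with four unused neurons in each hidden layer. Let $\bH$ be $B$-bounded, take either loss, and assume one of the following.
\begin{enumerate}
\item[(i)] $\agg=\clipmean$. In this case set $\Lambda\triangleq2H/P$.
\item[(ii)] $\agg\in\{\geomed,\filter\}$ and $\bH$ is $\kappa$-noisy. In this case set $\Lambda\triangleq2H/(\kappa P)$.
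\end{enumerate}
There is $C$, depending only on the fixed objects and on $\Delta$, such that for every learning rate $0<\eta\leq\Lambda^{-C}$ the poisoners can guarantee
\begin{equation}
\sup_{x\in\R^d}|f_{\theta_t}(x)-f^*(x)|\leq\varepsilon\qquad\text{for all }t\geq\Lambda^C/\eta.
\end{equation}
\end{theorem}

\subsection{Five remarks on the main theorem}

\paragraph{No threshold.}
In case (i) we may take $P=1$ and any $H$. Linear least squares behaves very differently. Far from the origin in a unit direction $e$, the clipped honest gradients push back with a total force close to $\Delta\sum_h|e^T\unit(x_h)|$. If this exceeds $P\Delta$ for every $e$, the poisoners cannot leave a bounded set of models. For isotropic features this force has order $\Delta H/\sqrt D$, which is where the threshold of~\cite{Hoa24} comes from.

\paragraph{Any initialization.}
The point $\theta_0$ may be random, pretrained, or a global minimizer of the honest loss. The target may contradict every honest label.

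\paragraph{The noise assumption.}
By Proposition~\ref{prop:noise}, $O(\ln H)$ poisoners suffice in case (ii) for a fixed network. The assumption also holds, for networks of any size, if each distinct input carries at least $4H/P$ labels that are pairwise more than $2\kappa$ apart. Indeed, two examples with the same input satisfy $\norm{g_h-g_{h'}}=|y_h-y_{h'}|\norm{J_h}$, so each input contributes at most one example to the count in Definition~\ref{def:noisy}.

\paragraph{Known guarantees are not contradicted.}
Convergence theorems for robust training assume a bound on the heterogeneity of honest gradients, and are only as good as this bound. It must hold wherever the poisoners can take the model. Measuring it along clean runs therefore does not justify it.

\paragraph{What the attack costs.}
The exponent $C$ is not optimized, and some weights become polynomially large in $\Lambda$. The theorem rules out a security proof for these rules as they stand. We make no claim about the speed of the attack in practice.

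\subsection{Key intuition}

Take a neuron of the last hidden layer. Multiply its incoming weights and its bias by $K$, and divide its outgoing weight by $K$. The function does not change. Every honest gradient is thus orthogonal to this motion, and no number of honest examples can oppose it.

The gradients do change, since the derivative in the outgoing weight is multiplied by $K$. If the neuron is active on all honest inputs, this one coordinate soon dominates every honest gradient. We call such a neuron a \emph{jammer}. Clipping reacts by dividing the other coordinates by about $K$. The geometric median and the filter react by tolerating poisons that are about $K$ times larger. In both cases, the poisoners eventually outweigh the honest data on all the other parameters. A single activation of size $K$ dilutes the honest signal as much as $K^2$ isotropic dimensions do.

Two obstacles remain. The honest data keep training the network meanwhile, and may switch the jammer off on any inputs. They also keep control of the dominant coordinate, which affects the predictions.

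\subsection{Proof sketch}

The attack has six phases. The first four (Appendix~\ref{app:jammer}) deal with the first obstacle. Phase~1 rescales the last hidden layer in the direction \emph{opposite} to the one above, so that all its outgoing weights are large. Then each honest example either activates no neuron of this layer, or has a very large $\norm{J_h}$. In both cases it can hardly make the hidden weights grow. Phase~2 uses this to shrink them until the network ignores its input. Since all honest inputs now look alike, Phase~3 can turn one neuron into a jammer for all of them at once. Phase~4 erases everything else.

Phase~5 (Appendix~\ref{app:rewrite}) writes the target into the network, under cover of the jammer. The honest data are left with an additive constant.

Phase~6 (Appendix~\ref{app:trap}) takes this constant from them. It hands the jamming over to a parameter $\tau$ on which the output depends through a steep zigzag of height $\varepsilon$. Whichever way the honest data want to move the output, $\tau$ runs into a corner of the zigzag and bounces there.

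The aggregation rule enters only through one lemma, proved in Appendix~\ref{app:rules}.

\section{Weaker poisoners}
\label{sec:weaker}

\subsection{Poisoners who only see the weights}

The first five phases need very little from the defense. Write $\bar r_h\triangleq\min\{1,|r_h|\}$.

\begin{definition}
\label{def:porous}
For $\Gamma\geq2$, a training process is \emph{$\Gamma$-porous} if, at each step, the poisoners choose $v_t$ with $\norm{v_t}\leq1$, and then
\begin{equation}
\label{eq:porous}
\theta_{t+1}=\theta_t+s_t\Big(v_t-\sum_h\omega_hg_h\Big),\qquad\text{where}\quad\sum_h\omega_h\max\{1,\bar r_h\norm{J_h}\}\leq\Gamma.
\end{equation}
The sums range over a finite batch of $B$-bounded examples. The batch, the weights $\omega_h\geq0$ and the step $s_t>0$ may change with $t$, and may be chosen with knowledge of $v_t$.
\end{definition}

\begin{theorem}
\label{th:porous}
Fix an architecture with $L\geq2$, as well as $\theta_0$, $B$, $\varepsilon$, and a function $f^*$ that the network can compute with one unused neuron in its last hidden layer. There is $C$, depending only on these, such that for every $\Gamma\geq2$ the poisoners have a strategy that looks only at the past iterates and has the following property. In every $\Gamma$-porous process with steps $s_t\leq\Gamma^{-C}$, whenever $\sum_{i<t}s_i\geq\Gamma^C$, there is $c_t\in\R$ with
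\begin{equation}
|f_{\theta_t}(x)-f^*(x)-c_t|\leq\varepsilon(1+\norm x)\qquad\text{for all }x\in\R^d.
\end{equation}
\end{theorem}

For instance, clipped training on minibatches of $H$ honest examples and one poisoned gradient is porous, with $\Gamma=2H\max\{1,1/\Delta\}$. The poisoner just submits $-\Delta v_t$. For a classifier, the theorem means that the poisoner decides how inputs are scored, and the honest data only set the decision threshold.

\subsection{Poisoners who only add two data points}

Real gradients are orthogonal to the rescaling directions, so Phase~1 cannot be carried out with poisoned data. Jamming nevertheless answers the question of~\cite{Hoa24} on stationary points under data poisoning, for the geometric median.

\begin{theorem}
\label{th:static}
Consider the square loss, $L\geq3$, and any honest set with distinct inputs. Let $f^*$ be as in Theorem~\ref{th:main}, and add any two examples of the form $(x,f^*(x))$. Then there is $\theta$ with $f_\theta=f^*$ at which the unique geometric median of the $H+2$ gradients is zero. The same holds for networks with several outputs.
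\end{theorem}

\section{Informal discussions on more general cases}
\label{sec:discussion}

The comments of this section are not theorems.

\subsection{Other architectures}

An installed jammer only needs a large feature in front of a linear output layer. The difficult part is to install it, and there we use the homogeneity of the ReLU and the fact that the output is scalar. Transformers have a rescaling symmetry of the same kind, between the gain of their last normalization layer and their output matrix. We expect it to be exploitable too.

\subsection{Other aggregation rules}

The attack relies on the defense measuring all coordinates with one Euclidean norm. It does not apply to coordinate-wise medians or trimmed means. Nor does it apply to rules that stay in the convex hull of the honest gradients, as these leave no freedom along the symmetries. We do not know whether such rules are secure for networks.

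\subsection{Adding a regularization}

Our iterates stay in a ball of radius polynomial in $\Lambda$, so the poisoners can cancel a polynomially small weight decay. A stronger decay blocks this particular attack, and so should rebalancing every neuron after each step. Note that our jammer is a \emph{bias}, and biases are often exempted from weight decay.

\section{Conclusion}
\label{sec:conclusion}

For linear models, the security of robust aggregation depends on how $D$ compares with $H^2/P^2$. For deep ReLU networks under gradient attacks, we proved that neither a small model nor a large honest majority is enough. Three standard rules let a vanishing fraction of poisoners choose the trained function.

The main open problem is whether poisoned \emph{data} can steer the trajectory as poisoned gradients do. Steering networks with several outputs or with one hidden layer is also open. On the defensive side, it remains to find a rule whose guarantee is about the trained function and is invariant under the symmetries of the model.

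\newpage
\appendix
\begin{center}\huge Appendix\end{center}

Appendices~\ref{app:prelim} to~\ref{app:rewrite} study a general porous process and prove Theorem~\ref{th:porous}. Appendix~\ref{app:rules} shows that the three rules are porous, and proves Proposition~\ref{prop:noise}. Appendix~\ref{app:trap} completes the proof of Theorem~\ref{th:main}, and Appendix~\ref{app:static} proves Theorem~\ref{th:static}.

\section{Preliminaries}
\label{app:prelim}

\subsection{Conventions}

Consider a $\Gamma$-porous process with $L\geq2$ and steps $s_t\leq s$. We call $\sum_{i<t}s_i$ the \emph{time}, and $F\triangleq-\sum_h\omega_hg_h$ the \emph{honest force}. The \emph{drift} of a function $U$ is $\nabla U(\theta_t)^T(v_t+F)$, and its \emph{honest drift} is $\nabla U(\theta_t)^TF$. To \emph{pull} a block $z$ of coordinates towards $z^\circ$ with strength $\alpha$ is to add $-\alpha\,\unit(z-z^\circ)$ to these coordinates of $v_t$. By default $z^\circ=0$.

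We split $\theta=(w,b,a,c)$, where $b\triangleq b^L\in\R^n$ and $w$ collects all the other hidden weights and biases. The $j$-th row of $W^L$ is $W^L_j$. Subscripts as in $F_w$ or $J_w$ select a block.

A \emph{constant} is a number in $[\Gamma^{-C},\Gamma^C]$, where $C$ depends only on the objects fixed in the theorem being proved. We choose two large constants $G,K$ and three small constants $\nu,\mu,s$, in this order. Each has to satisfy finitely many polynomial bounds in terms of $\Gamma$ and the previous ones, so each is indeed a constant. The notation $O(\cdot)$ hides a constant that does not depend on $K,\nu,\mu,s$. The constant $G$ appears only in Appendix~\ref{app:trap}.

\subsection{Identities of backpropagation}

Let $z_j\triangleq(W^L_j,b_j)$, and define
\[
Q_j\triangleq a_j^2-\norm{z_j}^2,\qquad E\triangleq\frac1{2L}\sum_{l=1}^L\big(\|W^l\|^2+l\,\|b^l\|^2\big),\qquad A\triangleq\frac12\big(\norm a^2+c^2\big).
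\]
The first identity below is the conservation law of~\cite{DHL18}.

\begin{lemma}
\label{lem:identities}
For all $\theta$ and $x$, with $J=J(\theta,x)$ and $f=f_\theta(x)$,
\[
\nabla Q_j^TJ=0,\qquad\nabla E^TJ=f-c,\qquad\nabla(E+c^2/2)^TJ=\nabla A^TJ=f.
\]
Moreover, if $\norm w\leq1$ and $\norm x\leq B$, then $\|\xi^{L-1}\|=O(\norm w)$ and $\norm{J_w}=O(\norm w\norm J)$.
\end{lemma}

\begin{proof}
Let $\delta^l\triangleq J_{b^l}$. Then $\delta^L$ is $a$ restricted to the active neurons, and $\delta^l$ is $(W^{l+1})^T\delta^{l+1}$ restricted to the active neurons. Also $J_{W^l}=\delta^l(\xi^{l-1})^T$, $J_a=\xi^L$ and $J_c=1$. Hence $z_j^TJ_{z_j}=a_j\xi^L_j=a_jJ_{a_j}$, which gives the identities for $Q_j$ and $A$.

Put $\pi_l\triangleq\langle W^l,J_{W^l}\rangle+(b^l)^T\delta^l=(\delta^l)^T\xi^l$. Then $\pi_L=f-c$ and $\pi_l=\pi_{l+1}-(b^{l+1})^T\delta^{l+1}$. Thus $\langle W^l,J_{W^l}\rangle+\sum_{k\geq l}(b^k)^T\delta^k=f-c$ for each $l$. Averaging over $l$ gives the identity for $E$.

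If $\norm w\leq1$, induction gives $\|\xi^l\|\leq(B+l)\norm w$ and $\|\delta^l\|\leq\norm w\|\delta^L\|$ for $1\leq l\leq L-1$. Every block of $J_w$ contains such a factor, and $\|\delta^L\|\leq\norm J$.
\end{proof}

\subsection{Two bounds on the honest force}

The first bound says that examples with a large $\norm{J_h}$ can hardly push the weights outwards. A related one-sided bound for the logistic loss underlies the thresholds of~\cite{LKY23}.

\begin{lemma}
\label{lem:outward}
Let $k\geq1$, and let $\mathcal I$ be a set of examples with $\norm{J_h}\geq k$. For any numbers $c_h$ with $|c_h|\leq m$,
\[
-\sum_{h\in\mathcal I}\omega_hr_h(f_h-c_h)\leq(2+B+m)^2\,\Gamma k^{-2/3}.
\]
\end{lemma}

\begin{proof}
We claim that $-r_h(f_h-c_h)\leq(2+B+m)^2\bar r_h^{2/3}$. For the square loss, the left side is at most $|r_h|(B+m-|r_h|)$, which proves the claim. For the logistic loss, $|r_h|=\bar r_h$, and $r_hf_h<0$ implies $\bar r_h\leq e^{-|f_h|}$. Hence $-r_hf_h\leq\bar r_h^{2/3}|f_h|e^{-|f_h|/3}\leq2\bar r_h^{2/3}$, while $r_hc_h\leq m\bar r_h$. Finally, \eqref{eq:porous} gives $\sum\omega_h\leq\Gamma$ and $\sum_{\mathcal I}\omega_h\bar r_h\leq\Gamma/k$. By H\"older's inequality, $\sum_{\mathcal I}\omega_h\bar r_h^{2/3}\leq\Gamma k^{-2/3}$.
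\end{proof}

\begin{lemma}
\label{lem:dilution}
Let $z$ be a block of coordinates. If $(1+B+|f_h|)\norm{(J_h)_z}\leq\alpha\norm{J_h}$ for all $h$, then $\norm{F_z}\leq\alpha\Gamma$.
\end{lemma}

\begin{proof}
For both losses, $|r_h|\leq\bar r_h(1+B+|f_h|)$. So $\norm{F_z}\leq\alpha\sum_h\omega_h\bar r_h\norm{J_h}$.
\end{proof}

In particular, $\norm F$ is bounded by a constant on any ball of constant radius. On such a ball, one step changes each of our quadratic functions by $s_t$ times its drift, up to a constant times $s_t^2$.

\subsection{From drifts to trajectories}

\begin{lemma}
\label{lem:growth}
Let $T$ be a constant. If $s$ is small enough, then whatever the poisoners do, $\norm\theta=O(1+T')$ at all times $T'\leq T$. The hidden constant does not depend on $T$.
\end{lemma}

\begin{proof}
The quadratic form $U\triangleq E+c^2/2+A$ is positive definite. Its honest drift is $-2\sum\omega_hr_hf_h\leq O(1)$, by Lemma~\ref{lem:identities} and Lemma~\ref{lem:outward} with $k=1$. The function $\sqrt{1+U}$ has bounded gradient and Hessian, so its drift is at most $O(1)$. As long as the claimed bound holds, $\norm F$ is bounded by a constant, and the second-order term of a step is at most $s_t$ for small $s$. The bound follows by induction on the steps.
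\end{proof}

\begin{lemma}
\label{lem:contraction}
Let $V(\theta)\triangleq\norm{\Pi(\theta-\theta^\circ)}$ for a matrix $\Pi$ of operator norm at most $1$, and let $\gamma,\ell$ be constants. Consider consecutive steps during which $\norm\theta$ is bounded by a constant, starting from $V=V_0$. Suppose that the drift of $V^2/2$ is at most $-\gamma V$ at each of these steps with $V\geq\ell$. If $s$ is small enough, then $V$ never exceeds $\max\{V_0,2\ell\}$, and $V\leq2\ell$ once a time $2V_0/\gamma$ has elapsed.
\end{lemma}

\begin{proof}
Let $M$ be a constant bound on $\norm{v_t+F}$, and take $s\leq\min\{\gamma\ell/M^2,\ell/M,\ell/\gamma\}$. If $V\geq\ell$, the next value of $V^2$ is at most $V^2-2\gamma s_tV+M^2s_t^2\leq(V-\gamma s_t/2)^2$. If $V<\ell$, the next value of $V$ is at most $2\ell$.
\end{proof}

This argument proceeds one step at a time. We may therefore apply it to several functions together, using the bound on each to verify the hypothesis for the others.

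We also use the signed square root $\varphi(q)\triangleq\sign(q)\sqrt{|q|}$. It is increasing, and since $\varphi'(q)=1/(2\sqrt{|q|})$,
\begin{equation}
\label{eq:root}
\varphi(q+u)-\varphi(q)\geq\frac u{2\sqrt{|q|+u}}\qquad\text{for }u>0.
\end{equation}

\section{The poisoners can install a jammer}
\label{app:jammer}

Let $\theta^K$ be the parameter vector with $b_1=K$ and all other coordinates zero.

\begin{proposition}
\label{prop:jammer}
For every large enough constant $K$ and small enough $s$, poisoners who only see the iterates can reach $\|\theta-\theta^K\|=O(K^{-2/3})$ in time $O(K)$.
\end{proposition}

The proof has four phases. Each will last a time $O(K+\norm\theta)$, where $\theta$ is its starting point. By Lemma~\ref{lem:growth}, the total time is then $O(K)$, and $\norm\theta=O(K)$ throughout. These bounds do not depend on $\nu,\mu,s$, so we can fix the horizon first and choose $\nu,\mu,s$ afterwards. By Lemmas~\ref{lem:identities} and~\ref{lem:dilution}, there is a constant $M\geq1$, independent of $\nu,\mu,s$, such that up to this horizon
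\begin{equation}
\label{eq:M}
\norm\theta,\ \norm F\leq M,\qquad|F_{a_j}|\leq M\norm{z_j},\qquad\|F_{z_j}\|\leq M|a_j|,\qquad\norm{F_w}\leq M\norm w\ \text{ if }\norm w\leq1.
\end{equation}

\subsection{Phase 1: the outgoing weights become large}

For every $j\in[n]$, the poisoners play
\[
v_{a_j}=\frac4{5\sqrt n}\sign(a_j),\qquad v_{z_j}=-\frac3{5\sqrt n}\unit(z_j),
\]
where $\sign(0)$ is taken to be $1$. Put $\tilde s\triangleq s_t/\sqrt n$ and $m_j\triangleq|a_j|+\norm{z_j}\geq\sqrt{|Q_j|}$. The honest drift of $Q_j$ is zero. The first-order change of $Q_j$ in one step is therefore at least $\frac65\tilde sm_j$. By~\eqref{eq:M}, its second-order change is
\[
s_t^2\big((v_{a_j}+F_{a_j})^2-\|v_{z_j}+F_{z_j}\|^2\big)\geq\tfrac7{25}\tilde s^2-3M^2s_t^2m_j.
\]
For small $s$, $Q_j$ thus gains at least $\tilde s\sqrt{|Q_j|}+\tilde s^2/4$. By~\eqref{eq:root}, $\varphi(Q_j)$ gains at least $\tilde s/4$. The phase ends when $Q_j\geq K^2+1$ for all $j$, which takes time $O(K)$.

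\subsection{Phase 2: the network becomes blind}

The poisoners pull each of the three blocks $(w,b,c)$, $(w,b)$ and $w$ with strength $1/3$. The phase ends when $\norm w\leq\mu$ and $\norm b\leq1$. The drift of each $Q_j$ is now nonnegative. For small $s$, it follows that $|a_j|\geq K$ throughout the phase. We apply Lemma~\ref{lem:contraction} three times.

First take $V=\sqrt{2E+c^2}$. The first pull contributes at most $-V/(3\sqrt L)$ to the drift of $V^2/2$, and the other two contribute at most $0$. The honest drift is $-\sum\omega_hr_hf_h\leq O(1)$. After time $O(K)$ we have $V=O(1)$, and in particular $|c|=O(1)$, for the rest of the phase.

Next take $V=\sqrt{2E}$. The pulls again contribute at most $-V/(3\sqrt L)$. The honest drift is $-\sum\omega_hr_h(f_h-c)$. An example that activates no neuron of the last hidden layer has $f_h=c$ and contributes nothing. An example that activates neuron $j$ has $\norm{J_h}\geq|a_j|\geq K$. By Lemma~\ref{lem:outward}, the honest drift is at most $O(K^{-2/3})$. After a further time $O(1)$, we have $\norm{(w,b)}=O(K^{-2/3})$ for the rest of the phase.

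Finally take $V=\norm w$. Since $\norm a=O(K)$, we now have $|f_h|=O(K^{1/3})$. Lemmas~\ref{lem:identities} and~\ref{lem:dilution} give $\norm{F_w}=O(K^{1/3}K^{-2/3})$, which is at most $1/6$ for large $K$. With $\gamma=1/6$ and $\ell=\mu/2$, we obtain $\norm w\leq\mu$ after a further time $O(1)$.

In Phases~3 and~4, the poisoners keep pulling $w$ with strength $1/3$. We set $\nu\triangleq1/(3M)$ and require $\mu\leq\nu/16$. By~\eqref{eq:M}, $\norm{F_w}\leq1/6$ whenever $\norm w\leq\mu$, so the bound $\norm w\leq\mu$ persists. By Lemma~\ref{lem:identities}, we can also take $\mu$ so small that $|W_1^L\xi^{L-1}|\leq\nu/8$ on all honest inputs.

\subsection{Phase 3: one bias becomes large}

The poisoners also pull $a_1$ with strength $1/3$, and play $v_{b_1}=1/3$. The phase ends when $-Q_1\geq K^2+2$.

While $b_1\leq-\nu/8$, neuron $1$ is inactive on all honest inputs. Then $F_{b_1}=0$, and $b_1$ rises at speed $1/3$. Hence $b_1\geq-1$ throughout, and $b_1\geq-\nu/4$ once a time $3$ has elapsed. From then on, put $\beta\triangleq b_1+\nu/2\geq\nu/4\geq4\mu$ and consider
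\[
U\triangleq-Q_1+\nu b_1+\nu^2/4=\beta^2+\|W_1^L\|^2-a_1^2.
\]
Its honest drift is $\nu F_{b_1}\geq-|a_1|/3$. The poisoners contribute at least $\frac23(\beta+|a_1|-\mu)$. The total drift is thus at least $\frac13(\beta+|a_1|+\mu)\geq m/3$, where $m\triangleq\max\{\sqrt{|U|},\nu/4\}$. For small $s$, $U$ gains at least $s_tm/4$ per step. By~\eqref{eq:root}, $\varphi(U)$ gains at least $s_t/12$.

Since $\nu b_1+\nu^2/4\leq1$, the phase ends within time $O(K)$. At that point $b_1^2\geq K^2+1$ and $b_1\geq-1$, so $b_1\geq K$.

\subsection{Phase 4: everything else is erased}

The poisoners now pull $w$ and $(a,c)$, each with strength $1/3$. The drift of $-Q_1$ is at least $-\mu$. For small $\mu$ and $s$, $-Q_1$ stays above $K^2+1$, and so $b_1$ stays above $K$. Every honest example then has $\norm{J_h}\geq\xi_1^L\geq K/2$. By Lemma~\ref{lem:outward}, the honest drift of $A$ is at most $O(K^{-2/3})$. By Lemma~\ref{lem:contraction}, $\norm{(a,c)}=O(K^{-2/3})$ after time $O(K)$. This bound persists as long as $b_1\geq K-2$.

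The poisoners then also pull $b$ towards $(K,0,\ldots,0)$ with strength $1/3$. We have $\norm{(J_h)_b}\leq\norm a$ and $|f_h|\leq|c|+\norm a\norm{J_h}$. As long as $b_1\geq K-2$, Lemma~\ref{lem:dilution} thus gives
\[
\norm{F_b}=O\big(\norm a/K+\norm a^2\big)=O(K^{-4/3}).
\]
Over the whole horizon, this force moves $b_1$ by $O(K^{-1/3})\leq1$. The pull lowers $b_1$ only when $b_1>K$. So $b_1\geq K-2$ persists, and Lemma~\ref{lem:contraction} brings $b$ within $K^{-2/3}$ of its destination in time $O(K)$. Taking $\mu\leq K^{-2/3}$ proves Proposition~\ref{prop:jammer}. \qed

\section{Rewriting a jammed network (Theorem~\ref{th:porous})}
\label{app:rewrite}

Let $\theta'$ be a parameter vector of norm $O(1)$ in which neuron $1$ of the last hidden layer is unused. Let $p$ be the block of all coordinates except $a_1$, and let $p^\dagger$ be this block in $\theta'+\theta^K$.

\begin{lemma}[Phase 5]
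\label{lem:rewrite}
Start from the conclusion of Proposition~\ref{prop:jammer}, with $K$ large enough. After time $O(1)$, the poisoners can maintain $|a_1|=O(K^{-2/3})$ and $\|p-p^\dagger\|\leq\mu$ forever. If they know $F$ and $s_t$ before choosing $v_t$, they can achieve $p=p^\dagger$.
\end{lemma}

\begin{proof}
They pull $a_1$ towards $0$ and $p$ towards $p^\dagger$, each with strength $1/2$. We maintain the bounds $\|p-p^\dagger\|\leq\norm{\theta'}+1$ and $|a_1|=O(K^{-2/3})$, which hold initially.

The first bound alone implies $\xi^L_1=K+O(1)$ and $f_h=a_1\xi_1^L+c_h$ with $|c_h|=O(1)$, on every honest input. In particular $\norm{J_h}\geq K/2$. The honest drift of $a_1^2/2$ is $-\sum\omega_hr_h(f_h-c_h)$, which is at most $O(K^{-2/3})$ by Lemma~\ref{lem:outward}. So Lemma~\ref{lem:contraction} preserves the second bound.

Together, the two bounds give $|f_h|=O(K^{1/3})$. They also give $\norm{(J_h)_p}=O(1)$, because $\xi_1^L$ appears only in the derivative along $a_1$. By Lemma~\ref{lem:dilution}, $\norm{F_p}=O(K^{-2/3})\leq1/4$. So Lemma~\ref{lem:contraction} preserves the first bound, and improves it to $\mu$ in time $O(1)$.

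For the last claim, replace the pull on $p$ by $-F_p-\min\{1/4,\|p-p^\dagger\|/s_t\}\,\unit(p-p^\dagger)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:porous}]
Choose $\theta'$ with $f_{\theta'}=f^*$. When $p=p^\dagger$, the network computes $f^*+a_1K$. Changing $p$ by at most $\mu$ changes the output by $O(\mu)(1+\norm x)$. It remains to take $\mu$ small and $c_t\triangleq a_1K$.
\end{proof}

\section{The three aggregation rules are porous}
\label{app:rules}

We say that the honest gradients are \emph{$\chi$-aligned} with a vector $J^\circ$ of norm $\lambda\geq1$ if, for all $h$,
\begin{equation}
\label{eq:aligned}
\lambda\leq\norm{J_h}\qquad\text{and}\qquad(1+|r_h|)\norm{J_h-J^\circ}\leq\chi\lambda.
\end{equation}

\begin{lemma}
\label{lem:rules}
Under the assumptions of Theorem~\ref{th:main}, there are $\Gamma$, which is a fixed multiple of $\Lambda$, and a constant $\chi$ with the following properties.
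\begin{enumerate}
\item[(a)] At every $\theta$, there are weights $\omega_h\geq0$ satisfying~\eqref{eq:porous} and a radius $\rho$ such that, for any $\norm v\leq1$, the poisoners can force $\agg=\rho(\sum_h\omega_hg_h-v)$. On any ball of constant radius, $\rho$ lies between two constants.
\item[(b)] If the honest gradients are $\chi$-aligned with $J^\circ$, then the weights in (a) can be chosen so that $|\lambda\sum_h\omega_hr_h-S|\leq1/30$. For $\clipmean$, $\geomed$ and $\filter$ respectively,
\[
S\triangleq\frac1{P\Delta}\sum_h[\lambda r_h]_\Delta,\qquad S\triangleq\frac{r_{\rm med}}\chi,\qquad S\triangleq\frac1{\chi H}\sum_hr_h.
\]
Here $[\cdot]_\Delta$ is the projection onto $[-\Delta,\Delta]$, and $r_{\rm med}$ is the $\lceil H/2\rceil$-th smallest residual.
\end{enumerate}
\end{lemma}

By (a), the poisoners can turn~\eqref{eq:gd} into a $\Gamma$-porous process with $s_t=\eta\rho$, in which they know $F$ and $s_t$ in advance. We prove the lemma rule by rule, and take for $\Gamma$ a multiple of $\Lambda$ that exceeds all the bounds found below. For the last two rules we set $\chi\triangleq\kappa P/(48H\sqrt D)$, and we bound $\sum\omega_h\norm{J_h}$, which dominates the sum in~\eqref{eq:porous}.

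\subsection{The clipped mean}

All poisoners submit $-\Delta v$. This gives (a) with $\rho=P\Delta/N$ and $\omega_h=\min\{1,\Delta/\norm{g_h}\}/(P\Delta)$. The sum in~\eqref{eq:porous} is at most $\frac HP\max\{1,1/\Delta\}$.

For (b), note that $P\Delta\,\lambda\omega_hr_h=[\lambda r_h]_{\Delta\lambda/\norm{J_h}}$. By~\eqref{eq:aligned}, this is within $\chi\Delta$ of $[\lambda r_h]_\Delta$. It suffices to take $\chi\triangleq P/(30H)$. \qed

\subsection{The geometric median}

We use the criterion of~\cite{Hoa24}, with a strict inequality. If all poisoners submit the same $z$, and
\begin{equation}
\label{eq:criterion}
\Big\|\sum_h\unit(g_h-z)\Big\|<P,
\end{equation}
then $z$ is the unique geometric median. Indeed, moving to $z'\neq z$ adds $P\norm{z'-z}$ to the poisoners' distances. By convexity, it removes strictly less from the honest ones.

For (a), let $\phi_h(z)\triangleq(g_h-z)/\max\{\norm{g_h-z},\kappa\norm{J_h}\}$. This is minus the gradient of a coercive Huber function, so some $z_0$ satisfies $\sum_h\phi_h(z_0)=0$. Let $d_h$ be the denominator of $\phi_h(z_0)$, and set
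\[
Z\triangleq\sum_h\frac1{d_h},\qquad\rho\triangleq\frac P{4Z},\qquad\omega_h\triangleq\frac4{Pd_h}.
\]
Then $z_0=\rho\sum\omega_hg_h$ and $\sum\omega_h\norm{J_h}\leq4H/(\kappa P)$. Since $z_0$ is a convex combination of the $g_h$, we have $\kappa\leq d_h\leq\max\{2\max_{h'}\norm{g_{h'}},\norm{J_h}\}$. This gives the bounds on $\rho$.

Now let $z=z_0-\rho v$. The numerator and the denominator of $\phi_h$ are $1$-Lipschitz, and $\norm{\phi_h}\leq1$. So $\norm{\phi_h(z)-\phi_h(z_0)}\leq2\rho/d_h$, and $\norm{\sum\phi_h(z)}\leq P/2$. As $\bH$ is $\kappa$-noisy, $\phi_h(z)$ differs from $\unit(g_h-z)$ for at most $P/4$ examples, by at most $1$ each. Hence~\eqref{eq:criterion} holds.

For (b), take $\rho\triangleq\chi\lambda$. Put the weight $1/\rho$ on one example $h^*$ with residual $r_{\rm med}$, and $0$ on the others. Then $\sum\omega_h\norm{J_h}\leq2/\chi$ and $\lambda\sum\omega_hr_h=S$. It remains to check~\eqref{eq:criterion} for $z=g_{h^*}-\rho v$.

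Since $r_{\rm med}$ is a median, there are numbers $e_h\in[-1,1]$ of sum zero with $e_h=\sign(r_h-r_{\rm med})$ whenever $r_h\neq r_{\rm med}$. If $|r_h-r_{\rm med}|\leq\kappa/2$, then $\norm{g_h-r_{\rm med}J^\circ}\leq\kappa\norm{J_h}$. So there are at most $P/4$ such examples. For the others, we use
\[
\norm{g_h-z-(r_h-r_{\rm med})J^\circ}\leq3\chi\lambda,
\]
which shows that $\unit(g_h-z)$ is within $12\chi/\kappa$ of $e_h\unit(J^\circ)$. The left side of~\eqref{eq:criterion} is therefore at most $P/2+12\chi H/\kappa\leq3P/4$. \qed

\subsection{The spectral filter}

Let $\bar g$ be the honest mean, and $\alpha\triangleq P/N$. If all poisoners submit $\bar g+u$, the mean of the inputs is $\bar g+\alpha u$, and their covariance has no eigenvalue above $\sigma^2+\alpha\norm u^2$. They can thus force any output within $\sigma\sqrt{3\alpha}$ of $\bar g$.

Let $\mathcal I$ be the set of honest examples with $\norm{g_h-\bar g}>\kappa\norm{J_h}$. It misses a fraction $\zeta\leq P/(4H)\leq1/4$ of $\bH$. By Cauchy--Schwarz, its mean gradient is within $\sigma\sqrt{\zeta/(1-\zeta)}\leq\sigma\sqrt{2\alpha/3}$ of $\bar g$. For (a), we may therefore take $\rho\triangleq\sigma\sqrt\alpha/2$, with $\omega_h\triangleq1/(\rho|\mathcal I|)$ on $\mathcal I$ and $0$ elsewhere. Since $\sum_h\norm{g_h-\bar g}^2\leq HD\sigma^2$,
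\begin{equation}
\label{eq:spread}
1\leq\frac1{|\mathcal I|}\sum_{h\in\mathcal I}\norm{J_h}\leq\frac{2\sqrt D\,\sigma}\kappa.
\end{equation}
This bounds $\rho$ from below, and gives $\sum\omega_h\norm{J_h}\leq4\sqrt{D/\alpha}/\kappa$. The upper bound on $\rho$ follows from $\sigma\leq\max_h\norm{g_h}$.

For (b), \eqref{eq:spread} gives $\sigma\geq\kappa\lambda/(2\sqrt D)$, so that $\chi\lambda\leq\sigma\sqrt{3\alpha}$. Take $\rho\triangleq\chi\lambda$ and $\omega_h\triangleq1/(\rho H)$ for all $h$. Then $\sum\omega_h\norm{J_h}\leq2/\chi$ and $\lambda\sum\omega_hr_h=S$. \qed

\subsection{Proof of Proposition~\ref{prop:noise}}

Let $\kappa\triangleq P/(200\varrho H)$. By projection on $J_h$, the inequality $\norm{g_h-z}\leq\kappa\norm{J_h}$ implies that $y_h$ is within $\kappa$ of
\[
\hat y_h(\theta,z)\triangleq f_h-z^TJ_h/\norm{J_h}^2,
\]
which does not depend on the labels. Cut $[-B-1,B+1]$ into $m\triangleq\lceil(2B+2)/\kappa\rceil$ intervals of length at most $\kappa$, and add the two remaining half-lines. The \emph{pattern} of $(\theta,z)$ records the cell of each $\hat y_h$.

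Warren's bound, in the form given in~\cite{GJ95}, implies that $i$ real polynomials of degree at most $k$ in $u$ variables take at most $(8eki)^u$ sign vectors in $\{-1,0,1\}^i$. We apply it layer by layer, as in~\cite{BHLM19}. Once the active neurons of the earlier layers are fixed on all inputs, the preactivations of the next layer are at most $HD$ polynomials in $\theta$ of degree at most $L$. So there are at most $(8eLHD)^{LD}$ activation patterns. Given one of them, comparing $\hat y_h$ with an endpoint $q$ amounts to reading the sign of $(f_h-q)\norm{J_h}^2-z^TJ_h$. This polynomial in $(\theta,z)$ has degree at most $3L+1$. For $C_0$ large enough, the number of patterns is thus at most
\[
(8eLHD)^{LD}\big(8e(3L+1)H(m+1)\big)^{2D}\leq2^{P/4}.
\]
Fix a pattern. Independently, each label is within $\kappa$ of its cell with probability at most $3\kappa\varrho$. The probability that this happens for at least $k\triangleq\lceil P/4\rceil$ labels is at most $(3e\kappa\varrho H/k)^k\leq4^{-P/4}$. A union bound finishes the proof. \qed

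\section{Proof of arbitrary model manipulation (Theorem~\ref{th:main})}
\label{app:trap}

We work with the porous process of Lemma~\ref{lem:rules}. In this section, $O(\cdot)$ does not depend on $G$ either.

\subsection{A jammer that barely affects the output}

Start from parameters that compute $f^*$ without using neurons $1$ to $4$ of layer $L$, nor neuron $1$ of layer $L-1$. Multiply $(W^{L-2},b^{L-2})$ by $G^{-1/2}$ and $W^{L-1}$ by $G^{1/2}$. This preserves the function.

Let $\tau\triangleq b_1^{L-1}$. Connect neuron $1$ of layer $L-1$ to neurons $2,3,4$ of layer $L$ with weight $G$. Give these three neurons the biases $0,-\varepsilon,-2\varepsilon$ and the outgoing weights $1,-2,2$. For $\tau>0$, they add $\psi(G\tau)$ to the output, where
\[
\psi(u)\triangleq u-2(u-\varepsilon)_++2(u-2\varepsilon)_+.
\]
The slope $\psi'$ computed by backpropagation is $-1$ on $I\triangleq(\varepsilon,2\varepsilon]$, and $+1$ at all other positive points. On $[\varepsilon/2,3\varepsilon]$ we have $0\leq\psi\leq\varepsilon$. Set $\tau=\tau^\circ\triangleq3\varepsilon/(2G)$, and call the resulting vector $\theta'$.

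We choose $K$ after $G$. By Proposition~\ref{prop:jammer} and Lemma~\ref{lem:rewrite}, the poisoners can reach $\theta'+\theta^K$ exactly on every coordinate except $a_1$, with $|a_1|\leq G^{-2/3}$.

\subsection{Phase 6: the first jammer is removed}

Let $q$ be the block of all coordinates except $a_1$ and $\tau$. The poisoners pull $a_1$ towards $0$ and $\tau$ towards $\tau^\circ$, each with strength $1/3$. On the block $q$, they cancel $F_q$ exactly. In addition they lower $b_1$ at speed $1/6$, shortening the last step so that it stops at $0$. We show by induction on the steps that these moves satisfy $\norm{v_t}\leq1$, and that
\begin{equation}
\label{eq:invariant}
|a_1|=O(G^{-2/3})\qquad\text{and}\qquad G\tau\in[\varepsilon/2,3\varepsilon].
\end{equation}

Under the induction hypothesis, $\theta$ agrees with $\theta'$ outside of $a_1$, $b_1$ and $\tau$. Hence, for all $x$,
\begin{equation}
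\label{eq:output}
f_\theta(x)=f^*(x)+\psi(G\tau)+a_1b_1.
\end{equation}
Let $J^\circ$ have coordinate $b_1$ along $a_1$, coordinate $G\psi'(G\tau)$ along $\tau$, and zeros elsewhere. Its norm is $\lambda=\sqrt{b_1^2+G^2}$. Every $J_h$ agrees with $J^\circ$ along $a_1$ and $\tau$, so $\norm{J_h}\geq\lambda\geq G$. We claim that
\begin{equation}
\label{eq:sqrtG}
\norm{J_h-J^\circ}=\norm{(J_h)_q}=O(\sqrt G).
\end{equation}
Indeed, the derivatives along $W^L$, $b$, $c$ and the $a_j$ with $j\neq1$ are $O(1)$. The vector $\delta^{L-1}$ is $O(1)$ outside of its first coordinate, which is the derivative along $\tau$. As $\xi^{L-2}=O(G^{-1/2})$, the derivative along $W^{L-1}$ is $O(\sqrt G)$. The first row of $W^{L-1}$ is zero, so $\delta^{L-2}=O(\sqrt G)$, and the earlier $\delta^l$ are $O(1)$.

\paragraph{The weight $a_1$ stays small.}
The honest drift of $a_1^2/2$ is $-\sum\omega_hr_h(f_h-c_h)$, with $c_h=f^*(x_h)+\psi(G\tau)=O(1)$. It is at most $O(G^{-2/3})$ by Lemma~\ref{lem:outward}. So Lemma~\ref{lem:contraction} preserves the first part of~\eqref{eq:invariant}.

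\paragraph{The poisoners can cancel $F_q$.}
By~\eqref{eq:invariant} and~\eqref{eq:output}, $1+B+|f_h|=O(\lambda G^{-2/3})$. With~\eqref{eq:sqrtG}, this gives
\[
(1+B+|f_h|)\norm{J_h-J^\circ}=O(G^{-1/6})\,\lambda.
\]
For large $G$, Lemma~\ref{lem:dilution} yields $\norm{F_q}\leq1/6$, and hence $\norm{v_t}\leq1$. The same display shows that the honest gradients are $\chi$-aligned with $J^\circ$. Throughout this phase, the poisoners use the weights of Lemma~\ref{lem:rules}(b).

\paragraph{The bias $\tau$ is trapped.}
Put $\bar S\triangleq SG/\lambda$. As $F_\tau=-G\psi'(G\tau)\sum\omega_hr_h$, Lemma~\ref{lem:rules}(b) gives
\begin{equation}
\label{eq:trap}
|F_\tau+\psi'(G\tau)\bar S|\leq1/30.
\end{equation}
The quantity $\bar S$ depends only on $\lambda$ and on the residuals, and not on the sign of $\psi'$. By~\eqref{eq:output}, it is a Lipschitz function of $(a_1,b_1,\tau)$ on our bounded region. So there is a constant $M'$ such that $\bar S$ and $\tau$ each change by at most $M's_t$ in one step.

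Suppose that a step takes $G\tau$ from $I$ to the right of $I$. For small $s$, this step starts to the right of $\tau^\circ$, where $v_\tau=-1/3$. Hence $F_\tau>1/3$. Since $\psi'=-1$ on $I$, \eqref{eq:trap} shows that $\bar S>3/10$ at the start of this step.

To the right of $I$ the slope is $+1$. There, as long as $\bar S\geq1/30$, we have $F_\tau\leq0$, and $\tau$ decreases at speed at least $1/3$. The overshoot is at most $M's$. So $G\tau$ is back in $I$ within a time $(3M'+2)s$ of the start of the exit step. For small $s$, this is too short for $\bar S$ to fall from $3/10$ to $1/30$, and a single step is too short to jump over $I$. Exits to the left are symmetric, with $\bar S<-3/10$. Thus $G\tau$ stays within $GM's$ of $I$, which completes the induction.

\subsection{Conclusion of the proof}

After a time $6K$ in Phase~6 we have $b_1=0$. From then on, \eqref{eq:output} gives $0\leq f_\theta-f^*\leq\varepsilon$ on all of $\R^d$. The six phases reach this state in constant time, and all iterates stay in a ball whose radius is a constant independent of $s$. On this ball, $\rho$ lies between two constants. So $s_t=\eta\rho\leq s$ once $\eta$ is below a constant, and the number of steps needed is at most a constant divided by $\eta$. Since $\Gamma$ is a fixed multiple of $\Lambda\geq2$, every constant lies in $[\Lambda^{-C},\Lambda^C]$ for a suitable $C$. \qed

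\section{Two poisoned data points (Theorem~\ref{th:static})}
\label{app:static}

Start from parameters that compute $f^*$, and let $r_h\triangleq f^*(x_h)-y_h$. Choose a unit vector $e$ for which the numbers $e^Tx_h$ are distinct. One unused neuron in each of the layers $1$ to $L-1$ can carry $m(x)\triangleq(e^Tx+B+1)_+$, which takes distinct values on the honest inputs.

With $\sign(0)=0$, consider $\sum_h\sign(r_h)\sign(m(x_h)-u)$ for thresholds $u$ different from all the $m(x_h)$. As $u$ sweeps the real line, this integer goes from some value to its opposite, by jumps of size at most $2$. Fix $u$ at which its absolute value is at most $1$.

Give a second unused neuron of layer $L-1$ the bias $\tau=1/G$. With three unused neurons of layer $L$ and the output bias, add to the output
\[
\big(m(x)-u+G\tau-1\big)_+-\big(m(x)-u-G\tau+1\big)_+-(G\tau)_++1.
\]
This is identically zero at $\tau=1/G$, so the network still computes $f^*$. Its derivative along $\tau$ at $x_h$ is $G\sign(m(x_h)-u)$. Now rescale layer $L-2$ as in Appendix~\ref{app:trap}. As in~\eqref{eq:sqrtG}, all other derivatives are $O(\sqrt G)$.

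When $G\to\infty$, the vector $\unit(g_h)$ therefore tends to $\sign(r_h)\sign(m(x_h)-u)$ times the basis vector of $\tau$. For large $G$ we get $\norm{\sum_h\unit(g_h)}<2$. As in the attack of~\cite{Hoa24}, the two poisons have zero gradient. So~\eqref{eq:criterion} applies with $z=0$ and $P=2$.

With several outputs, the residuals $r_h$ are vectors. Choose a direction $o$ with $o^Tr_h\neq0$ whenever $r_h\neq0$, and multiply the added term by $o$. The same proof applies, with $\sign(o^Tr_h)$ in place of $\sign(r_h)$. \qed

\end{document}
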